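\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fY}{\mathcal{Y}}
\newcommand{\fB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Pathwise Proof of the Extended Robbins-Siegmund Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Xie, and Zhang recently extended the Robbins-Siegmund theorem beyond summable zero-order terms. Under an affine bound on the increments, they show that an almost supermartingale approaches a bounded interval, and they quantify this almost surely, with high probability, and in $L^p$. Their proof uses the classical Robbins-Siegmund theorem, a quantitative version of it, and a multi-stage bootstrap of exponential supermartingales. We prove the same statements without these tools. Multiplying the process by one random integrating factor gives an averaging inequality along each sample path. Its input is the tail of a martingale series whose increments are bounded regardless of the size of the process. Martingale convergence and the Azuma-Hoeffding inequality then give all the results. We also give short proofs of the applications to stochastic approximation and linear $Q$-learning.
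\end{abstract}

\section{Introduction}
\label{sec:intro}

The theorem of \citet{rs} says that a non-negative process converges if it is a supermartingale up to summable errors. Some reinforcement learning (RL) algorithms, such as linear $Q$-learning, produce errors that are not summable. For these, \citet{lxz} prove an extension: if the process drifts downward above a level $B$ and its increments obey a square-summable affine bound, then it approaches $[0,B]$. They add an almost sure rate, a concentration bound that holds at all times simultaneously, and an $L^p$ rate. We call these four statements the \emph{extended Robbins-Siegmund theorem}.

The main difficulty is a circularity. The size of the noise depends on the size of the process, which is what one wants to bound. However, the noise \emph{relative to} the process is bounded by hypothesis, and it turns out that nothing else needs to be estimated. This observation leads to two contributions.
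\begin{enumerate}
\item[(i)] We derive the whole extended theorem, under its original hypotheses, from a single pathwise inequality (Lemma~\ref{lem:key}). That inequality is an application of $1+x\le e^x$. The proof is complete in Sections~\ref{sec:bg}--\ref{sec:nonasym}.
\item[(ii)] We recover the applications to stochastic approximation and linear $Q$-learning without skeleton iterates, auxiliary Markov chains, or mixing times.
\end{enumerate}

Regarding (i), the only earlier proof we know is that of \citet{lxz}. Their argument for plain convergence is already short, so the saving is largest for the quantitative statements. The closest simplification is due to \citet{chandak}, who treats contractive stochastic approximation and replaces bootstrapping by an induction over good events, with the noise truncated outside those events. Our proof needs neither that induction nor that truncation. Regarding (ii), we use the Poisson correction of \citet{poisson}, adapted to kernels that depend on the iterate, and the drift estimate of \citet{meyn}. Section~\ref{sec:related} gives a fuller account of what we borrow.

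\section{Background}
\label{sec:bg}

Fix a filtration $\{\fF_n\}_{n\ge0}$ and write $\E_n[\cdot]\doteq\E[\cdot\mid\fF_n]$. An almost supermartingale is a sequence $\{z_n\}$ with
\begin{equation}
\label{eq:rs}\tag{RS}
\E_n[z_{n+1}]\le(1+a_n)z_n+x_n-y_n\quad\text{a.s.},
\end{equation}
where $z_n,a_n,x_n,y_n$ are non-negative, finite, and $\fF_n$-measurable. The case needed in applications is
\begin{equation}
\label{eq:special}\tag{RS-Special}
\E_n[z_{n+1}]\le(1-\alpha T_n)z_n+\xi T_n,\qquad |z_{n+1}-z_n|\le KT_n(1+z_n).
\end{equation}
Whenever we refer to \eqref{eq:special}, $\alpha,\xi,K$ are positive constants and $\{T_n\}$ is a positive deterministic sequence with $\sum_nT_n=\infty$ and $\sum_nT_n^2<\infty$.

We use two textbook facts about martingales \citep{doob,hoeffding,azuma}.

\begin{lemma}
\label{lem:mart}
Let $X_n$ be $\fF_{n+1}$-measurable with $|X_n|\le\beta_n$ and $\E_n[X_n]=0$, where $\beta_n$ is $\fF_n$-measurable and $\sum_n\beta_n^2<\infty$ a.s. Then $\sum_nX_n$ converges a.s. If $\{\beta_n\}$ is deterministic and positive, then for all $n\ge0$ and $s>0$,
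\[
\Pr\Big(\Big|\sum_{k\ge n}X_k\Big|>s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_{k\ge n}\beta_k^2}\Big).
\]
\end{lemma}
The first claim is the convergence of the $L^2$-bounded martingales with increments $X_n\one\{\sum_{k\le n}\beta_k^2\le j\}$, for $j=1,2,\dots$. The second is the Azuma-Hoeffding inequality, which passes from finite sums to the series by Fatou's lemma.

\textbf{Notations.} We write $x^+\doteq\max(x,0)$ and $d(\cdot,\cdot)$ for the distance from a point to a set. Thus $d(z_n,[0,B])=(z_n-B)^+$. The letter $C$ denotes a deterministic constant that may change from line to line. It never depends on time, on the confidence level $\delta$, or on the order $p$ of a moment.

\section{Asymptotic Convergence}
\label{sec:asym}

We begin with the general form of the convergence statement.

\begin{theorem}[\citealp{lxz}, Section~3]
\label{thm:conv}
Let $\{z_n\}$ satisfy \eqref{eq:rs}. Let $B\ge0$ be a constant and let $\{b_n\},\{c_n\}$ be non-negative adapted sequences such that, almost surely,
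\begin{enumerate}
\item[(A1)] $\sum_na_n<\infty$;
\item[(A2)] $|z_{n+1}-z_n|\le b_n(1+z_n)$ for all $n$, and $\sum_nb_n^2<\infty$;
\item[(A3)] $x_n-y_n\le-c_n(z_n-B)$ whenever $z_n>B$, and $\sum_nc_n=\infty$.
\end{enumerate}
Then $d(z_n,[0,B])\to0$ a.s.
\end{theorem}
This covers \eqref{eq:special}, where we always take
\[
a_n=0,\qquad b_n=KT_n,\qquad c_n=\alpha T_n,\qquad B=\xi/\alpha.
\]

Define the relative increment, the relative noise, and the tail of the noise by
\[
\Delta_n\doteq\frac{z_{n+1}-z_n}{1+z_n},\qquad
\zeta_n\doteq\Delta_n-\E_n[\Delta_n]+a_n,\qquad
R_n\doteq\sum_{k\ge n}\zeta_k.
\]
Since $|\Delta_n-\E_n[\Delta_n]|\le2b_n$, Lemma~\ref{lem:mart} and (A1) show that the series converges. Hence $R_n\to0$ and $\zeta_n\to0$ a.s. Our integrating factor is $e^{R_n}$. Put
\[
v_n\doteq e^{R_n}\frac{1+z_n}{1+B}-1,\qquad \rho_n\doteq e^{R_n}-1,\qquad g_n\doteq c_ne^{-\zeta_n},
\]
so that
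\begin{equation}
\label{eq:back}
v_n-\rho_n=e^{R_n}\,\frac{z_n-B}{1+B}.
\end{equation}
These sequences are not adapted. This is harmless because we only use them along a fixed sample path.

\begin{lemma}[Pathwise Averaging]
\label{lem:key}
Almost surely, whenever $z_n>B$,
\begin{equation}
\label{eq:key}
v_{n+1}\le(1-g_n)v_n+g_n\rho_n.
\end{equation}
Under \eqref{eq:special}, this holds for all values of $z_n$.
\end{lemma}
\begin{proof}
In both situations $\E_n[z_{n+1}]\le z_n+a_n(1+z_n)-c_n(z_n-B)$. By definition, $z_{n+1}-\E_n[z_{n+1}]=(\zeta_n-a_n)(1+z_n)$. Adding the two and using $1+\zeta_n\le e^{\zeta_n}$ gives
\[
1+z_{n+1}\le(1+\zeta_n)(1+z_n)-c_n(z_n-B)\le e^{\zeta_n}\big[1+z_n-g_n(z_n-B)\big].
\]
Multiply by $e^{R_{n+1}}/(1+B)$. Since $\zeta_n+R_{n+1}=R_n$, identity \eqref{eq:back} turns the result into $1+v_{n+1}\le1+v_n-g_n(v_n-\rho_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
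Replacing $c_n$ by $\min(c_n,1/2)$ preserves (A3), so assume $c_n\le1/2$. Fix a sample path outside a null set. Then $c_n/2\le g_n\le1$ for large $n$. If $z_n>B$ we have \eqref{eq:key}, and if $z_n\le B$ then (A2) gives
\begin{equation}
\label{eq:inside}
v_{n+1}\le\rho_n'\doteq(1+b_n)e^{R_{n+1}}-1.
\end{equation}
Let $\sigma>0$. For large $n$ we have $\rho_n,\rho_n'\le\sigma$, so in either case
\[
(v_{n+1}-\sigma)^+\le(1-g_n)(v_n-\sigma)^+.
\]
As $\sum_ng_n=\infty$, we get $\limsup_nv_n\le\sigma$. Since $\sigma$ is arbitrary, $v_n^+\to0$, and \eqref{eq:back} gives $(z_n-B)^+\to0$.
\end{proof}

\section{Nonasymptotic Convergence}
\label{sec:nonasym}

By Lemma~\ref{lem:key}, an estimate of $R_n$ yields an estimate of $z_n$. An almost sure rate for $R_n$ gives the following result.

\begin{theorem}[\citealp{lxz}, Section~4]
\label{thm:rate}
In the setting of Theorem~\ref{thm:conv}, let $\eta>0$ be such that, almost surely,
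\[
\liminf_{n\to\infty}nc_n>\eta/2\qquad\text{and}\qquad\sum_n(n+1)^\eta(a_n+b_n^2)<\infty.
\]
Then $n^{\eta/2}d(z_n,[0,B])\to0$ a.s.
\end{theorem}
For \eqref{eq:special}, the conditions read $\liminf_nnT_n>\eta/(2\alpha)$ and $\sum_n(n+1)^\eta T_n^2<\infty$.

\begin{proof}
Let $\theta\doteq\eta/2$, and again assume $c_n\le1/2$. By Lemma~\ref{lem:mart}, $\sum_kk^\theta\zeta_k$ converges a.s. Summation by parts against the decreasing weights $k^{-\theta}$ gives
\[
|R_n|\le n^{-\theta}\sup_{j\ge n}\Big|\sum_{k=n}^jk^\theta\zeta_k\Big|=o(n^{-\theta}).
\]
Also $b_n=o(n^{-\theta})$, so $\rho_n$ and $\rho_n'$ are $o(n^{-\theta})$.

Fix a sample path and $\sigma>0$, and use the moving level $\sigma_n\doteq\sigma n^{-\theta}$. There is $\theta'>\theta$ with $\theta'/n\le g_n\le1$ for large $n$. Hence, for large $n$,
\[
\rho_n'\le\sigma_{n+1}\qquad\text{and}\qquad g_n(\sigma_n-\rho_n)\ge\theta\sigma_n/n\ge\sigma_n-\sigma_{n+1}.
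\]
Each of \eqref{eq:key} and \eqref{eq:inside} now implies $(v_{n+1}-\sigma_{n+1})^+\le(1-g_n)(v_n-\sigma_n)^+$. Thus $(v_n-\sigma_n)^+=O(n^{-\theta'})$, and $\limsup_nn^\theta v_n\le\sigma$. Let $\sigma\downarrow0$ and apply \eqref{eq:back}.
\end{proof}

A high probability estimate of $R_n$ gives concentration in the same way. For $\delta\in(0,1)$, write
\[
\ell_n\doteq1+\ln(n+1)+\ln(1/\delta),\qquad \lambda_n\doteq\sqrt{\frac{\ell_n}{n+1}},\qquad \tau_n\doteq\sum_{k<n}T_k.
\]
Case (a) below contains the setting of \citet{lxz}, who assume $\alpha C_T>1$. Case (b) is needed only in Section~\ref{sec:sa}.

\begin{theorem}
\label{thm:conc}
Let $\{z_n\}$ satisfy \eqref{eq:special}, with $z_0$ bounded by a constant. In each case below there is a constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ the stated bound holds for all $n\ge0$.
\begin{enumerate}
\item[(a)] If $T_n=C_T/(n+n_0)$ with $n_0>0$ and $\alpha C_T>1/2$, then
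\[
d(z_n,[0,B])\le C\lambda_n+C\,\ell_0^{(K+\alpha)C_T}(n+1)^{-\alpha C_T}.
\]
\item[(b)] If $nT_n\to0$, then $d(z_n,[0,B])\le C\sqrt{\ell_0}\,e^{-\alpha\tau_n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $\E_n[\zeta_n]=0$ and $|\zeta_n|\le2KT_n\le C/(n+1)$. Lemma~\ref{lem:mart} therefore gives $\Pr(|R_n|>C\lambda_n)\le2e^{-2\ell_n}$ for a suitable $C$. These probabilities sum to at most $2e^{-2}\delta^2\pi^2/6<\delta$. So with probability at least $1-\delta$,
\[
|R_n|\le C\lambda_n\qquad\text{for all }n\ge0.
\]
Fix such a sample path. The rest of the proof is deterministic.

We have $|g_n-\alpha T_n|\le CT_n^2$. Thus $g_n\le1$ from some deterministic time $N_0$ on, and
\[
\prod_{j=k}^{n-1}(1-g_j)\le Ce^{-\alpha(\tau_n-\tau_k)}\qquad(N_0\le k\le n).
\]
Let $N\doteq N_0+\lceil\ln(1/\delta)\rceil$, so that $N+1\le C\ell_0$. For $n\le N$, the increment bound gives
\begin{equation}
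\label{eq:early}
1+z_n\le(1+z_0)\prod_{k<n}(1+KT_k)\le Ce^{K\tau_N}.
\end{equation}
For $n\ge N$ we have $\ell_n\le1+2n$, so $|R_n|\le C$ and $|\rho_n|\le C\lambda_n$. In particular $v_N\le Ce^{K\tau_N}$, and $(z_n-B)^+\le C(v_n^++\lambda_n)$ by \eqref{eq:back}. Iterating \eqref{eq:key} from time $N$, with $g_k\le C/(k+1)$ and $\tau_{k+1}\le\tau_k+C$, yields
\begin{equation}
\label{eq:unrolled}
(z_n-B)^+\le C\Big(e^{(K+\alpha)\tau_N-\alpha\tau_n}+\lambda_n+e^{-\alpha\tau_n}\sum_{k<n}\frac{e^{\alpha\tau_k}\lambda_k}{k+1}\Big).
\end{equation}
By \eqref{eq:early}, this also holds for $n<N$.

\textbf{Case (a).} Here $|\tau_n-C_T\ln(n+1)|\le C$. The first term in \eqref{eq:unrolled} is at most $C\ell_0^{(K+\alpha)C_T}(n+1)^{-\alpha C_T}$. Since $\alpha C_T>1/2$, the last term is at most
\[
C\sqrt{\ell_n}\,(n+1)^{-\alpha C_T}\sum_{k<n}(k+1)^{\alpha C_T-3/2}\le C\lambda_n.
\]

\textbf{Case (b).} Here $\tau_n=o(\ln n)$, so $e^{(K+\alpha)\tau_n}\le C(n+1)^{1/4}$. The first term is therefore at most $C\ell_0^{1/4}e^{-\alpha\tau_n}$. Since $\ell_n\le\ell_0(1+\ln(n+1))$, we also have $e^{\alpha\tau_n}\lambda_n\le C\sqrt{\ell_0}\,(n+1)^{-1/8}$. This bounds the other two terms by $C\sqrt{\ell_0}\,e^{-\alpha\tau_n}$.
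\end{proof}

We now put case (a) in the form of the original statement and integrate it.

\begin{corollary}
\label{cor:lp}
In the setting of Theorem~\ref{thm:conc}(a), there are positive integers $m,m'$ for which the following hold with $A(n)\doteq m'/(n+n_0)$ and $L(n)\doteq\ln m+1+\ln(n+n_0)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:original}
d(z_n,[0,B])^2\le A(n)\big[L(n)+\ln(1/\delta)\big]^m\qquad\text{for all }n\ge0.
\end{equation}
For all integers $p\ge1$ and $n\ge0$,
\begin{equation}
\label{eq:lp}
\E\big[d(z_n,[0,B])^{2p}\big]\le A(n)^p\min\big\{e^{L(n)}(mp)!,\ (L(n)+mp)^{mp}\big\}.
\end{equation}
\end{corollary}
\begin{proof}
Take $m\ge\max\{2(K+\alpha)C_T,1/n_0\}$. Theorem~\ref{thm:conc}(a) bounds the squared distance by $C\ell_n^m/(n+1)$, and $\ell_n\le L(n)+\ln(1/\delta)$. This gives \eqref{eq:original}. Setting $\delta=e^{-x}$ shows that the squared distance is stochastically dominated by $A(n)(L(n)+X)^m$, where $X$ is a standard exponential variable. For $L\ge0$ and an integer $j\ge1$, we have $\E[(L+X)^j]=e^L\int_L^\infty s^je^{-s}\,ds\le e^Lj!$. Minkowski's inequality and $\E[X^j]=j!\le j^j$ also give $\E[(L+X)^j]\le(L+j)^j$. Take $j=mp$.
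\end{proof}

Inequality \eqref{eq:original} is the concentration theorem of \citet[Section~4]{lxz}. Their moment bound is $(A(n)L(n)^m)^p+mp\,A(n)^pe^{L(n)}(mp)!$, which follows from the first entry of the minimum in \eqref{eq:lp}. The second entry replaces the factor $e^{L(n)}$, of order $n$, by a power of $\ln n$. This completes the proof of the extended Robbins-Siegmund theorem.

\section{Stochastic Approximation}
\label{sec:sa}

Equip $\R^d$ with an inner product and its norm. Starting from a deterministic $w_0$, consider
\begin{equation}
\label{eq:sa}\tag{SA}
w_{t+1}=w_t+\alpha_tH(w_t,Y_{t+1}).
\end{equation}
Here $Y_t$ takes values in a finite set $\fY$, $\fF_t\doteq\sigma(Y_0,\dots,Y_t)$, and $\Pr(Y_{t+1}=y\mid\fF_t)=P_{w_t}(Y_t,y)$ for a family of stochastic matrices $\{P_w\}$. The next three assumptions are implied by those of \citet[Section~5]{lxz}.

\begin{assumption}
\label{asp:lr}
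The learning rates are positive and deterministic, with $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$, and $\alpha_{t+1}/\alpha_t\to1$.
\end{assumption}

\begin{assumption}
\label{asp:reg}
Every matrix in the closure of $\{P_w\}$ is irreducible. For all $w,w',y$,
\[
\norm{P_w-P_{w'}}\le\frac{C\norm{w-w'}}{1+\norm{w}+\norm{w'}},\qquad \norm{H(w,y)-H(w',y)}\le C\norm{w-w'}.
\]
\end{assumption}
Let $d_w$ be the stationary distribution of $P_w$, and let $h(w)\doteq\sum_yd_w(y)H(w,y)$.

\begin{assumption}
\label{asp:drift}
There are $C_1>0$ and $C_2\ge0$ with $\inner{w}{h(w)}\le-C_1\norm{w}^2+C_2$ for all $w$.
\end{assumption}

\begin{theorem}
\label{thm:sa}
Let Assumptions~\ref{asp:lr}--\ref{asp:drift} hold, and let $\fB$ be the closed ball about $0$ of radius $D\doteq\sqrt{8(1+C_2/C_1)}$.
\begin{enumerate}
\item[(a)] Almost surely, $w_t\in\fB$ for all large $t$.
\item[(b)] Suppose $t\alpha_t\to0$, and put $\psi_t\doteq\exp(-\frac{C_1}{2}\sum_{k<t}\alpha_k)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
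\[
d(w_t,\fB)\le C\psi_t\sqrt{1+\ln(1/\delta)}\qquad\text{for all }t\ge0.
\]
Moreover, $\E[d(w_t,\fB)^p]\le(C\sqrt p\,\psi_t)^p$ for all integers $p\ge1$ and $t\ge0$.
\end{enumerate}
\end{theorem}

The corresponding results of \citet{lxz} concern a ball of unspecified deterministic radius, and they follow from Theorem~\ref{thm:sa}. Their almost sure rates are for $\alpha_t=C_\alpha/(t+3)^\nu$ with $\nu\in(2/3,1]$. Part (a) gives every such rate, because the distance is eventually zero. Their concentration and moment bounds are for $\alpha_t=C_\alpha/((t+3)\ln^\nu(t+3))$ with $\nu\in(0,1)$ and $C_\alpha$ large. When $C_\alpha\ge1/C_1$, comparison with an integral gives
\[
\psi_t\le C\exp\Big(-\frac{\ln^{1-\nu}(t+1)}{2(1-\nu)}\Big).
\]
So part (b) gives their rate, with a sub-Gaussian tail in place of a sub-Weibull one.

The proof rests on a reduction to \eqref{eq:special}, which is proved in Appendix~\ref{app:sa}.

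\begin{lemma}
\label{lem:poisson}
Let Assumptions~\ref{asp:lr}--\ref{asp:drift} hold, and put $Q_t\doteq1+\norm{w_t}^2$. There are a deterministic $t_0$ and an adapted sequence $\{z_t\}_{t\ge t_0}$ with $Q_t/2\le z_t\le2Q_t$ that satisfies \eqref{eq:special} with $T_t=\alpha_t$, $\alpha=C_1/2$, $\xi=2(C_1+C_2)$, and some $K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sa}]
Here $B=\xi/\alpha=D^2/2$, so for $t\ge t_0$,
\[
\norm{w_t}^2-D^2\le2(z_t-B)^+-1.
\]
Theorem~\ref{thm:conv} gives (a). The same inequality gives $d(w_t,\fB)\le(z_t-B)^+/D$. Since $H$ grows at most linearly, $w_0,\dots,w_{t_0}$ and $z_{t_0}$ are bounded by a constant. Apply Theorem~\ref{thm:conc}(b) to $\{z_{t_0+n}\}_{n\ge0}$. The shift changes only the constant, so we obtain the first claim of (b). As in Corollary~\ref{cor:lp}, the second follows from $\E[(1+X)^{p/2}]\le(1+p)^{p/2}$ for a standard exponential $X$.
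\end{proof}

\section{Applications in Reinforcement Learning}
\label{sec:rl}

\textbf{Problem Setup.} Take a Markov decision process with finite state and action sets $\fS$ and $\fA$, rewards $r(s,a)$, transitions $p(s'|s,a)$, and discount factor $\gamma\in[0,1)$. Given features $x(s,a)\in\R^d$, let $q_w(s,a)\doteq x(s,a)^\top w$. Linear $Q$-learning draws $A_t\sim\mu_{w_t}(\cdot|S_t)$ and $S_{t+1}\sim p(\cdot|S_t,A_t)$, and sets
\[
w_{t+1}=w_t+\alpha_t\Big(r(S_t,A_t)+\gamma\max_aq_{w_t}(S_{t+1},a)-q_{w_t}(S_t,A_t)\Big)x(S_t,A_t).
\]
This is \eqref{eq:sa} with $Y_{t+1}=(S_t,A_t,S_{t+1})$ and $\fY=\{(s,a,s'):p(s'|s,a)>0\}$, where $Y_0$ is any triple ending in $S_0$. We use the Euclidean norm and the tamed Gibbs policy of \citet{meyn}:
\[
\mu_w(a|s)\doteq\frac{\epsilon}{|\fA|}+(1-\epsilon)\pi_w(a|s),\qquad
\pi_w(a|s)\propto e^{\kappa_wq_w(s,a)},\qquad
\kappa_w\doteq\frac{\kappa_0}{\max(1,\norm{w})}.
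\]

\begin{assumption}
\label{asp:mdp}
The state chain under uniformly random actions is irreducible, and the features span $\R^d$.
\end{assumption}

\begin{theorem}
\label{thm:q}
Let Assumptions~\ref{asp:lr} and~\ref{asp:mdp} hold. For every $\epsilon\in(0,1-\gamma^2)$ there is $\kappa_1$ such that, for all $\kappa_0>\kappa_1$, linear $Q$-learning satisfies the hypotheses, and hence the conclusions, of Theorem~\ref{thm:sa}.
\end{theorem}

The threshold $\kappa_1$ depends on $\epsilon$. This is how we read the corresponding condition in \citet[Section~6]{lxz}, and we do not claim a threshold that is uniform as $\epsilon\downarrow0$. The verification of the hypotheses is due to \citet{meyn} and \citet{linearq}. Appendix~\ref{app:rl} includes a proof for completeness.

\section{Related Work}
\label{sec:related}

Table~\ref{tab} compares the ingredients of the two proofs.

\begin{table}[ht]
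\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.40\linewidth}p{0.30\linewidth}}
\toprule
Statement & \citet{lxz} & This work\\
\midrule
Convergence & Second-moment recursion and the Robbins-Siegmund theorem & \eqref{eq:key} and $R_n\to0$\\
\addlinespace
Almost sure rate & The rate theorem of \citet{kv} & \eqref{eq:key} and $R_n=o(n^{-\eta/2})$\\
\addlinespace
Concentration & Exponential supermartingales on good events, Ville's inequality, repeated bootstrapping & \eqref{eq:key} and $|R_n|\le C\lambda_n$\\
\addlinespace
Markovian noise & Skeleton iterates, auxiliary chains, four error terms & One Poisson correction\\
\bottomrule
\end{tabular}
\caption{\label{tab}Ingredients of the original proof and of the present one.}
\end{table}

\textbf{Pathwise arguments.} Proving that a noise series converges and then arguing about real sequences is a classical strategy; \citet{ds} prove Dvoretzky's theorem this way. Absorbing the future noise into the iterate is in the spirit of the perturbed state method \citep{ky}. Exponential integrating factors are standard for linear stochastic differential equations. What we add is the multiplicative perturbation by the tail of the \emph{relative} noise. That tail can be estimated before anything is known about $z_n$, and it leaves no remainder in \eqref{eq:key}.

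\textbf{Concentration with multiplicative noise.} The bootstrap used by \citet{lxz} comes from \citet{cmz}. Both start from a worst-case growth bound like \eqref{eq:early}. \citet{chandak} avoids the bootstrap for contractive stochastic approximation by bounding the iterate and an averaged noise together, up to the first failure of a good event. His bound uses learning rates that depend on $\delta$, or else holds after a time of order $\ln(1/\delta)$, which is also the order of our $N$. Related time-uniform bounds appear in \citet{prs} and \citet{amz}.

\textbf{Markovian noise.} The skeleton iterates are due to \citet{qian}. The Poisson equation is the classical alternative \citep{bmp}. \citet{poisson} build its solution into a Lyapunov function to obtain an almost supermartingale for contractive updates driven by a fixed kernel. Lemma~\ref{lem:poisson} is that construction for the kernels $P_w$. Ultimate boundedness as in Theorem~\ref{thm:sa}(a) was obtained by \citet{meyn} with the ODE method.

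\section{Conclusion}

The extended Robbins-Siegmund theorem follows from one averaging inequality and standard estimates for the tail of a martingale series. Besides shortening the proof, this relaxes the condition for concentration from $\alpha C_T>1$ to $\alpha C_T>1/2$. It also confines the high power of $\ln(1/\delta)$ to a term that decays faster than $n^{-1/2}$.

\appendix

\section{Proof of Section~\ref{sec:sa}}
\label{app:sa}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
For an irreducible stochastic matrix $P$, the matrix $M_P\doteq I-P+\one\one^\top$ is invertible. Indeed, if $M_Pf=0$, multiplying on the left by the stationary distribution gives $\one^\top f=0$. Then $Pf=f$, so $f$ is constant, and hence zero. The closure of $\{P_w\}$ is compact, so $M_P^{-1}$ is bounded on it. It is also Lipschitz there, because $M_P^{-1}-M_{P'}^{-1}=M_P^{-1}(P-P')M_{P'}^{-1}$.

Define vectors indexed by $\fY$ by
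\[
f_w(y)\doteq2\inner{w}{H(w,y)},\qquad \phi_w\doteq M_{P_w}^{-1}P_wf_w.
\]
Multiplying $M_{P_w}\phi_w=P_wf_w$ by $d_w^\top$ gives $\one^\top\phi_w=2\inner{w}{h(w)}$. Therefore
\begin{equation}
\label{eq:poisson}
P_wf_w+P_w\phi_w-\phi_w=2\inner{w}{h(w)}\one.
\end{equation}
Since $H$ is Lipschitz and $\fY$ is finite,
\[
\norm{f_w}_\infty\le C(1+\norm{w})^2,\qquad
\norm{f_w-f_{w'}}_\infty\le C(1+\norm{w}+\norm{w'})\norm{w-w'}.
\]
The same two bounds hold for $\phi$. For the second, combine Assumption~\ref{asp:reg} with
\[
\norm{\phi_w-\phi_{w'}}_\infty\le C\norm{f_w-f_{w'}}_\infty+C\norm{P_w-P_{w'}}\norm{f_w}_\infty.
\]

Now set $z_t\doteq Q_t+\alpha_t\phi_{w_t}(Y_t)$. Then $|z_t-Q_t|\le C\alpha_tQ_t$, so $Q_t/2\le z_t\le2Q_t$ after a deterministic time. We have $\norm{w_{t+1}-w_t}\le C\alpha_t\sqrt{Q_t}$, and hence $Q_{t+1}\le CQ_t$. Expanding $Q_{t+1}$ gives
\begin{equation}
\label{eq:expand}
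z_{t+1}-z_t=\alpha_t\big[f_{w_t}(Y_{t+1})+\phi_{w_t}(Y_{t+1})-\phi_{w_t}(Y_t)\big]+e_t,
\end{equation}
where
\[
e_t\doteq\norm{w_{t+1}-w_t}^2+\alpha_t(\phi_{w_{t+1}}-\phi_{w_t})(Y_{t+1})+(\alpha_{t+1}-\alpha_t)\phi_{w_{t+1}}(Y_{t+1}).
\]
The bounds above give $|e_t|\le C(\alpha_t^2+|\alpha_{t+1}-\alpha_t|)Q_t$. By Assumption~\ref{asp:lr}, this is at most $C_1\alpha_tQ_t$ after a deterministic time. Let $t_0$ be the later of the two times. For $t\ge t_0$, \eqref{eq:expand} gives $|z_{t+1}-z_t|\le C\alpha_tQ_t\le K\alpha_t(1+z_t)$. By \eqref{eq:poisson} and Assumption~\ref{asp:drift},
\begin{align*}
\E_t[z_{t+1}]-z_t&\le2\alpha_t\inner{w_t}{h(w_t)}+C_1\alpha_tQ_t\\
&\le-C_1\alpha_tQ_t+2(C_1+C_2)\alpha_t
\le-\tfrac{C_1}{2}\alpha_tz_t+2(C_1+C_2)\alpha_t.\qedhere
\end{align*}
\end{proof}

\section{Proof of Section~\ref{sec:rl}}
\label{app:rl}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
\textbf{Assumption~\ref{asp:reg}.} Under a policy $\mu$, the chain on $\fY$ moves from $(s,a,s')$ to $(s',a',s'')$ with probability $\mu(a'|s')p(s''|s',a')$. The policies with $\mu\ge\epsilon/|\fA|$ give a compact set of matrices containing every $P_w$. All of them are irreducible by Assumption~\ref{asp:mdp}. The softmax $\pi_w$ is a Lipschitz function of $\kappa_ww$, and
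\[
\norm{\kappa_ww-\kappa_{w'}w'}\le\frac{2\kappa_0\norm{w-w'}}{\max(1,\norm{w},\norm{w'})}.
\]
This gives the bound on $P_w-P_{w'}$. The update $H$ is Lipschitz because a maximum of finitely many linear functions is.

\textbf{Assumption~\ref{asp:drift}.} Fix $w$ and draw $(S,A,S')\sim d_w$. By stationarity, $S$ and $S'$ have the same law, and $A\sim\mu_w(\cdot|S)$ given $S$. Put $u\doteq\norm{q_w(S,A)}_{L^2}$. On the compact set above, the stationary distribution $\one^\top M_P^{-1}$ is continuous and positive, so its entries are bounded away from zero. Since the features span $\R^d$, we get $u\ge\omega\norm{w}$ for some $\omega>0$ independent of $w$ and $\kappa_0$.

Let $V(s)\doteq\max_aq_w(s,a)$ and $\bar V(s)\doteq\sum_a\pi_w(a|s)q_w(s,a)$. The entropy of $\pi_w(\cdot|s)$ equals $\ln\sum_ae^{\kappa_wq_w(s,a)}-\kappa_w\bar V(s)$ and is at most $\ln|\fA|$. Hence $0\le V-\bar V\le\kappa_w^{-1}\ln|\fA|$. Jensen's inequality gives $u^2\ge(1-\epsilon)\E[\bar V(S)^2]$. Therefore
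\[
\norm{V(S')}_{L^2}=\norm{V(S)}_{L^2}\le\frac{u}{\sqrt{1-\epsilon}}+\frac{\ln|\fA|}{\kappa_0}\Big(1+\frac u\omega\Big).
\]
Let $\chi\doteq1-\gamma/\sqrt{1-\epsilon}>0$ and $\kappa_1\doteq2\ln|\fA|/(\chi\omega)$. For $\kappa_0>\kappa_1$, the Cauchy-Schwarz inequality yields
\begin{align*}
\inner{w}{h(w)}&=\E\big[q_w(S,A)\big(r(S,A)+\gamma V(S')\big)\big]-u^2\\
&\le Cu-\tfrac\chi2u^2\le C-\tfrac\chi4u^2\le C-\tfrac{\chi\omega^2}{4}\norm{w}^2.\qedhere
\end{align*}
\end{proof}

\end{document}
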